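# Designing Constant-Depth ReLU Generative Networks to Sample Any Probabilistic Context-Free Grammar

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic context-free grammars (PCFGs) model recursive structure in language, programs and RNA, and they are a common test for neural generators. Their parse trees can be arbitrarily deep, and the known general samplers have depth that grows with the length of the output. We prove that this growth is unnecessary. For every PCFG, length $n$ and accuracy parameter $\lambda$, we construct a ReLU network of size polynomial in $n$ and $\lambda$ that maps fair random bits to sentences of length $n$. Its depth is an absolute constant, independent even of the grammar. Every output is grammatical, and every sentence appears with its correct conditional probability up to a factor $1\pm2^{-\lambda}$. The network uses its units only as AND and OR gates, so the sampler lies in $\mathsf{AC}^0$. The same holds for parse trees and for the uniform distribution on any unambiguous context-free language. The construction is nonuniform, and the degree of the polynomial depends on the grammar.

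**Keywords:** Generative networks; ReLU function; context-free grammars; constant depth; sampling; Euler string

## 1 Introduction

A generative network turns a random seed into structured data. Autoregressive models do this one symbol at a time, whereas adversarial networks [2] and diffusion language models [3] aim to produce many symbols at once. The appeal of the second approach rests on a question of representation: how much sequential computation does a given distribution require? The depth of the generator is the natural measure.

For recognition and prediction, depth is a real constraint. Liu et al. [4] simulated finite automata by transformers of logarithmic depth and showed that constant depth is insufficient in general unless $\mathsf{TC}^0=\mathsf{NC}^1$. Hu et al. [5] gave logarithmic-depth constructions for hidden Markov models. Jerad et al. [6] recognized context-free languages with logarithmically many looped layers. Other constructions assume parse trees of bounded depth, which excludes recursion [7].

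Random generation from grammars has its own history. Hickey and Cohen [8] and Flajolet et al. [9] gave sequential algorithms. Goldwurm et al. [10] obtained uniform circuits of bounded fan-in and depth $O(\log^2 n)$ for a class that includes the unambiguous context-free languages. Generation can be easier than recognition: constant-depth circuits can sample a random string together with its parity [11] or its Hamming weight [12], although they can compute neither.

Diffusion language models have renewed interest in this gap. Feng et al. [13] showed that standard masked diffusion may need linearly many steps on a hidden Markov model. Jiang et al. [14] showed that, with scratch tokens, the number of steps can match the depth of any sampling circuit. Dang and Ermon [15] sampled under finite-automaton constraints in logarithmic depth. A recent preprint [16] gives parallel samplers for regular languages and finite Markov chains. The samplers in [15, 16] concern finite-state sources. To our knowledge, it has remained open whether every PCFG has a generator of constant depth and polynomial size, even when threshold or ReLU units are allowed.

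We show that it does, with exponentially small error and with AND, OR and NOT gates alone (Theorem 3). Our starting point is the work of Ghafoor and Akutsu [1], who generate the trees near a given tree by constant-depth ReLU networks. They flatten the tree into its Euler string, find the end of each subtree by testing a count balance at all positions, and execute a whole edit script in parallel. Their aim is to cover a set of trees, with no requirement on probabilities. We adapt their approach to sampling in three stages.

1. We generate a random word together with all its prefix counts, so that the network never has to count a long string.
2. A vector form of the balance test turns such words into a root-to-leaf path of a random parse tree, with the sizes of all subtrees hanging from it.
3. Recursing on these subtrees would take $\log n$ stages. We obtain each path from a pre-sampled template by substituting a single number. Every branch of the recursion then has an edit script of $O(\log n)$ bits, and all scripts are executed at once.

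Several ingredients are classical. Drawing rule counts and then shuffling follows Devroye [17]. The least-solution description of multitype trees and the determinant that counts them appear in Chaumont and Liu [18], and Proposition 2 is an instance of the least action principle [19]. We also use beta splitting of order statistics [20], rejection sampling with shared proposals [21], and Nepomnjaščiĭ's block argument [22]. Letting one component absorb a size constraint resembles the "deterministic second half" method of Arratia and DeSalvo [23]. The new parts are the constant-depth sampler of prefix counts with exponentially small error and the collapse of the recursion.

Section 2 gives the preliminaries, and Section 3 identifies subtree sizes from counts. Sections 4, 5 and 6 construct generators for shuffles, paths and sentences. Section 7 gives applications and Section 8 concludes. The theorems are proved in the Appendix.

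## 2 Preliminaries

Fix a grammar $G$ with $k$ nonterminals and start symbol $S$. Its rules have the form $A\to BC$ or $A\to a$ and carry positive real weights. Other forms are treated in Section 7.

The *weight* of a parse tree is the product of its rule weights. Its *size* is its number of leaves, and its *yield* is the word they spell. Let $Z_A(m)$ be the total weight of trees with root $A$ and size $m$. If $Z_A(m)>0$, let $D_{A,m}$ be the law of the yield when such a tree is drawn in proportion to its weight. For a PCFG, $D_{S,n}$ is the sentence distribution conditioned on length $n$.

The *Euler string* of a parse tree lists its terminals in depth-first order, with a bracket $[_A$ on entering each node labeled $A$ and a bracket $]_A$ on leaving it. Every subtree occupies an interval of the Euler string and an interval of the yield.

On bits, negation is affine, and

$$\mathrm{AND}(z_1,\dots,z_r)=\mathrm{ReLU}\Big(\sum_i z_i-r+1\Big),\qquad \mathrm{OR}(z_1,\dots,z_r)=1-\mathrm{ReLU}\Big(1-\sum_i z_i\Big).$$

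It therefore suffices to build Boolean circuits of unbounded fan-in. Polynomials and $O(\cdot)$ bounds may depend on $G$, but *constant depth* always means a bound independent of $G$. We assume $n\ge2$ and use three terms.

- An integer is *short* if it has $O(\log n)$ bits.
- A map is *shallow* if it has a circuit of constant depth and size polynomial in $n$.
- A distribution $\mu$ is *generable* if, for every integer $\lambda\ge1$, a circuit of constant depth and size polynomial in $n$ and $\lambda$ maps fair bits to within total variation distance $2^{-\lambda}$ of $\mu$. All outputs must lie in the support of $\mu$.

| Symbol | Explanation |
|---|---|
| $Z_A(m)$, $D_{A,m}$ | Total weight and yield distribution for root $A$ and size $m$ |
| $d$, $m_0$, $\gamma(A,m)$ | Period, threshold and growth rate in Proposition 1 |
| $h_X$ | Number of rules in the stack of nonterminal $X$ |
| $Q_{A,m}$, $P_{A,m}$ | Laws of a spine and of a balanced spine (Section 5) |
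| SH, SP, CF | Generators for shuffles, spines and sentences |

The next two lemmas collect standard constructions. The number of times we apply them in succession does not depend on $G$.

**Lemma 1.** *The following maps are shallow.*

1. *Any function of $O(\log n)$ bits with polynomially many output bits; the AND or OR of polynomially many shallow tests; the first index passing such a test; and the entry of a polynomial-size array at a computed index.*
2. *All successive iterates of $L=O(\log n)$ maps on a set of $O(\log n)$ elements, where the maps are given as tables.*
3. *The sum of $O(\log n)$ short integers.*

*Proof.* For (1), write the function in disjunctive normal form. An index is the first to pass if it passes and all earlier ones fail. An array lookup is an OR over the possible indices.

For (2), a block of at most $\lceil\sqrt L\rceil$ maps has $(\log n)^{O(\sqrt{\log n})}=n^{o(1)}$ candidate trajectories. Testing all of them gives the composition of the block. Apply the same procedure to the block compositions, separately for each prefix.

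For (3), work modulo a sufficiently large power of two. Each column sum is a function of $O(\log n)$ bits. The carry takes $O(\log n)$ values, so (2) computes all carries. ∎

**Lemma 2.** *Every distribution with polynomial-size support is generable. Generability is preserved by independent products of polynomially many distributions with common size and depth bounds, by shallow maps, and by conditioning on a shallow event of probability at least $1/\mathrm{poly}(n)$.*

*Proof.* For the first claim, compare a uniform $b$-bit number with the rounded cumulative probabilities. A comparison is decided at the first differing bit, and the error is at most $2^{-b}$ times the support size.

Errors add under products and do not increase under maps. To condition on an event of probability $p$, take $\lceil(\lambda+1)/p\rceil$ independent copies with total error at most $2^{-\lambda-1}$. Return the first copy in the event, or a fixed element of the conditional support if there is none. For exact copies, the latter case has probability at most $2^{-\lambda-1}$. ∎

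The main theorem uses one external result. After unproductive nonterminals are removed, the series $\sum_m Z_A(m)z^m$ solve a polynomial system with nonnegative coefficients. The system and its Jacobian with respect to the unknowns vanish at the origin. Banderier and Drmota [24] proved that, on each residue class modulo a suitable period, the coefficients of such a solution are either eventually zero or asymptotic to $Cm^\alpha\gamma^m$ with $C,\gamma>0$. Strong connectivity is not required. Taking a common period gives the following form.

**Proposition 1** ([24]). *There are integers $d\ge1$ and $m_0\ge2$ and a constant $C_0$ with the following property. For each nonterminal $A$ and each residue class modulo $d$, either $Z_A(m)=0$ for all $m\ge m_0$ in the class, or there are $\alpha\in\mathbb R$ and $\gamma>0$ such that, for all these $m$,*

$$C_0^{-1}m^\alpha\gamma^m\le Z_A(m)\le C_0\,m^\alpha\gamma^m. \tag{1}$$

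When $m\ge m_0$ and $Z_A(m)>0$, we write $\gamma(A,m)$ for this growth rate. It takes at most $kd$ values.

## 3 Identification of Subtree Sizes by ReLU Network

We study the following problem.

**Input:** A grammar $G$, a length $n$ with $Z_S(n)>0$, and an integer $\lambda\ge1$.

**Output:** A constant-depth ReLU network that samples $D_{S,n}$ with error at most $2^{-\lambda}$.

In [1], a subtree ends where the counts of inward and outward edges balance. With several nonterminals we need one count for each.

Give each nonterminal $X$ a *stack* of $h_X$ cards, each bearing a rule with left side $X$. A *run* starts with $e_X$ pending nodes labeled $X$, and we call the vector $e$ the *demand*. The run repeatedly expands a pending node using the next card of that node's stack. It *finishes* when no node is pending. Its *usage* is the vector counting the cards taken from each stack.

For an integer vector $0\le o\le h$, let $\mathrm{out}_X(o)$ count the occurrences of $X$ on the right sides of the first $o_Y$ cards of all stacks $Y$. Call $o$ *closed at $X$* if

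$$e_X+\mathrm{out}_X(o)\le o_X, \tag{2}$$

and *closed* if this holds for every $X$.

**Proposition 2.** *The usage of a run can first exceed $o$ only in a coordinate at which $o$ is not closed. Consequently, the usage of a finished run is the coordinatewise least closed vector.*

*Proof.* Suppose the usage is $u\le o$, with $u_X=o_X$, and a node labeled $X$ is pending. Then

$$e_X+\mathrm{out}_X(o)\ge e_X+\mathrm{out}_X(u)>u_X=o_X,$$

so $o$ is not closed at $X$. A run therefore stays below every closed vector. When it finishes, its own usage satisfies (2) with equality. ∎

Now let the cards be the rules of some tree with root $A$ and size $O(n)$, counted with multiplicity. Let the demand be a single $A$. Fix any deterministic way to choose the next pending node from the partial tree. Call an arrangement of the stacks *valid* if the run finishes and uses every card. The *prefix counts* of a stack record how often each rule occurs in each prefix.

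**Lemma 3.** *Shuffle the stacks independently and uniformly.*

1. *They are valid with probability at least $\prod_{X:h_X>0}h_X^{-1}$.*
2. *Conditioned on validity, the tree is uniform among trees with root $A$ and the given rule counts.*
3. *Validity, and the least closed vector for any given demand when it exists, are shallow functions of the prefix counts.*

*Proof.* Reading the rules of a tree in expansion order gives a bijection between these trees and the valid arrangements. This proves (2).

For (1), make the cards distinguishable. A card has type $X$ if it lies in stack $X$, and each occurrence of $X$ on a right side is a *slot* of type $X$. Add a slot of type $A$ for the root. There are then exactly $h_X$ slots of each type $X$. Trees on the cards correspond to the type-preserving bijections from cards to slots that create no cycle. There are $\prod_X h_X!$ bijections and equally many stack orders. Hence the probability of validity equals the probability that a uniform bijection creates no cycle.

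Let $W_{vu}=1$ if card $v$ is placed in a slot of card $u$, and $W_{vu}=0$ otherwise. Without cycles, $W$ is nilpotent. The indicator of a cycle is a left eigenvector of $W$ with eigenvalue $1$. The required probability is therefore

$$\mathbb E\det(I-W)=\sum_U(-1)^{|U|}\,\mathbb E\det W_{UU},$$

where $U$ ranges over sets of cards. Let $F_{vu}$ be the number of slots of $u$ having the type of $v$, and let $U$ contain $i_X$ cards of type $X$. In each term of the determinant, distinct cards are assigned to distinct parents. Thus

$$\mathbb E\det W_{UU}=\frac{\det F_{UU}}{\prod_X h_X(h_X-1)\cdots(h_X-i_X+1)}.$$

If some $i_X\ge2$, then $F_{UU}$ has two equal rows and the term vanishes. The probability is thus an integer multiple of $\prod_{X:h_X>0}h_X^{-1}$. It is positive because a tree exists.

For (3), there are polynomially many vectors $o$, and (2) involves a bounded number of short integers. Test all vectors and select the closed one that lies below all other closed ones. For the demand $A$, the full vector $h$ is closed, so the run finishes by Proposition 2. The stacks are valid exactly when no other vector is closed. ∎

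**Example 1.** Let stack $A$ be $(A\to AB,\ A\to a,\ A\to a)$ and stack $B$ be $(B\to BA,\ B\to b)$. For the demand $A$, the only closed vector is $(3,2)$, and the yield is $aba$. If stack $B$ is reversed, then $(2,1)$ is closed and the run stops early. One of the six arrangements is valid, so the bound in Lemma 3 is attained.

## 4 SH-generative ReLU

Lemma 3 needs prefix counts, which shallow circuits cannot compute from a word [25]. We therefore generate the word and its counts together.

Fix an alphabet of bounded size and multiplicities $a_1,\dots,a_q$ with sum $h=O(n)$. An *SH-generative ReLU* samples a uniform word with these multiplicities, together with the number of occurrences of each letter in each prefix.

**Theorem 1.** *This joint distribution is generable. In particular, there is an SH-generative ReLU of constant depth, size polynomial in $n$ and $\lambda$, and error at most $2^{-\lambda}$.*

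The proof, given in the Appendix with Example 2, assigns each letter a sorted list of random points and merges the lists.

## 5 SP-generative ReLU

Mark a leaf of a tree with root $A$ and size $m$. Its *spine* $\sigma$ records the rules and the left or right turns on the path to that leaf. It also records the root labels $B_i$ and sizes $x_i$ of the subtrees hanging from the path, but not their contents. We store it with the endpoints of the leaf interval, inside $(0,m]$, of every path node and hanging subtree.

Let $w(\sigma)$ be the product of the rule weights on the path, multiplied by $\prod_i Z_{B_i}(x_i)$. Each tree has $m$ leaves, so

$$Q_{A,m}(\sigma)=\frac{w(\sigma)}{mZ_A(m)}$$

is a probability distribution. An *SP-generative ReLU* samples $Q_{A,m}$, including all the endpoints.

**Theorem 2.** *For $m=O(n)$ with $Z_A(m)>0$, the distribution $Q_{A,m}$ is generable.*

The proof is given in the Appendix.

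To use spines recursively, we need the hanging subtrees to be small. Let $m\ge m_0$. Call $\sigma$ *balanced* if every $x_i\le m/2$. For such a spine, let $c(\sigma)$ be the size of the subtree at the lowest path node that has more than $m/2$ leaves below it, and put

$$P_{A,m}(\sigma)=\frac{w(\sigma)}{c(\sigma)Z_A(m)}.$$

**Lemma 4.** *$P_{A,m}$ is a probability distribution on balanced spines. Drawing from it and filling the hanging intervals independently from $D_{B_i,x_i}$ gives $D_{A,m}$. If $w(\sigma)>0$ and $x_i\ge m_0$, then $\gamma(B_i,x_i)\le\gamma(A,m)$.*

*Proof.* In a tree of size $m$, the nodes with more than $m/2$ leaves below them form a path from the root. Let $v$ be its last node. The spine of a leaf is balanced exactly when the leaf lies below $v$.

Draw a tree in proportion to its weight and mark a uniform leaf below $v$. The spine has law $P_{A,m}$. The marking probability $1/c(\sigma)$ depends only on the spine. Given the spine, the hanging subtrees are therefore independent and drawn in proportion to their weights.

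For the last claim, replace the $i$-th subtree by larger ones. This gives $Z_A(m+td)\ge\kappa Z_{B_i}(x_i+td)$ for all $t\ge0$, with $\kappa>0$ independent of $t$. Now apply (1) and let $t\to\infty$. ∎

Call a hanging subtree *principal* if $x_i\ge m_0$ and $\gamma(B_i,x_i)=\gamma(A,m)$. The *pivot* is the largest principal subtree, taking the topmost in case of ties. A balanced spine has *class* $\lfloor\log_2x\rfloor$ if its pivot has size $x$, and class $\varnothing$ if it has no principal subtree. With $\ell=\lfloor\log_2m\rfloor$, the possible classes are $\varnothing,0,\dots,\ell-1$.

A *trial of class* $j\ne\varnothing$ proceeds as follows.

1. Let $M$ be the least integer with $M\ge2^j(\lfloor m/2^j\rfloor+1)$ and $M\equiv m\pmod d$. Put $\Delta=M-m$.
2. Draw a *template*, consisting of a spine from $Q_{A,M}$ and an independent uniform position in $\{1,\dots,M\}$.
3. If the position lies in a hanging subtree of size $x'>\Delta$, substitute $x'-\Delta$ for that size.
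4. Return the resulting spine if it is balanced, has class $j$, and has the edited subtree as its pivot. In all other cases return nothing.

A trial of class $\varnothing$ uses $M=m$. It draws a spine from $Q_{A,m}$ and returns it if it is balanced and has class $\varnothing$.

For $j\neq\varnothing$, the value $M$ depends on $m$ only through $\lfloor m/2^j\rfloor$ and $m\bmod d$. Many sizes can therefore share one template.

**Lemma 5.** *There is an integer $K$, depending only on $G$, with the following property. Put $T_j=K2^{\ell-j}$ and $T_\varnothing=K$. Let $\sigma$ be a balanced spine of positive weight and class $j$, and let $q(\sigma)$ be the probability that a trial of class $j$ returns it. Then*

$$P_{A,m}(\sigma)/q(\sigma)\le T_j.$$

*This ratio depends only on $A$, $m$, $c(\sigma)$, and the label and size of the pivot, if any.*

*Proof.* For class $\varnothing$ the ratio is $m/c(\sigma)<2$. Otherwise, let the pivot have label $B$ and size $x$. The trial returns $\sigma$ exactly when the template is $\sigma$ with its pivot enlarged to $x+\Delta$ and the position lies in that subtree. Hence

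$$\frac{P_{A,m}(\sigma)}{q(\sigma)}=\frac{M^2}{c(\sigma)(x+\Delta)}\cdot\frac{Z_A(m+\Delta)}{Z_A(m)}\cdot\frac{Z_B(x)}{Z_B(x+\Delta)}. \tag{3}$$

Here $d$ divides $\Delta$, and $\Delta\le2^j+d-1\le dx$. Thus $M/m$ and $(x+\Delta)/x$ lie in $[1,d+1]$. The first factor in (3) is at most $4(d+1)^22^{\ell-j}$.

Apply (1) to the other two factors. The exponential terms cancel because $\gamma(B,x)=\gamma(A,m)$, and the remaining terms are bounded by a constant depending only on $G$. ∎

## 6 CF-generative ReLU

A *CF-generative ReLU* takes fair bits as input and outputs a sentence of length $n$. We can now state the main result.

**Theorem 3.** *There is an absolute constant $D$ with the following property. For every weighted grammar $G$ there is a polynomial $p_G$ such that, for all $n$ with $Z_S(n)>0$ and all integers $\lambda\ge1$, some CF-generative ReLU $\mathcal N$ of depth at most $D$ and size at most $p_G(n,\lambda)$ satisfies*

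$$\big|\Pr[\mathcal N=y]-D_{S,n}(y)\big|\le2^{-\lambda}D_{S,n}(y)\qquad\text{for every word }y.$$

*In particular, its range is exactly the set of sentences of length $n$. The same bounds hold for a circuit of AND, OR and NOT gates.*

The proof is given in the Appendix, followed by Example 3.

## 7 Applications and Comparison

**Corollary 1.** *The conclusion of Theorem 3 holds for each of the following distributions, whenever it is defined.*

1. *Sentences of length $n$ from a PCFG with rules of any form, provided its derivations terminate almost surely.*
2. *Euler strings of parse trees of $G$ of size $n$, drawn in proportion to their weights.*
3. *Uniform words of length $n$ in an unambiguous context-free language.*
4. *The pair $(y,\mathbf 1[y\in L])$, where $y$ is a uniform word of length $n$ and $L$ is a deterministic context-free language.*

*Proof.* For (1), such a PCFG has a Chomsky normal form with the same distribution conditioned on a nonempty output [26].

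For (2), replace the rules by $A\to[_A\,BC\,]_A$ and $A\to[_A\,a\,]_A$, and binarize with auxiliary rules of weight one. The required Euler strings are the yields of length $5n-2$.

For (3), take an unambiguous grammar in Chomsky normal form and give every rule weight one.

For (4), deterministic context-free languages are unambiguous and closed under complement [27]. Apply (3) to $L1\cup\overline L0$ at length $n+1$. ∎

Part (4) separates generation from prediction. Predicting the last symbol from the preceding ones means deciding $L$. This is impossible in $\mathsf{AC}^0$ already for parity [25]. For the language of true Boolean formulas it is $\mathsf{NC}^1$-complete [28]. In both cases the whole string can be generated in $\mathsf{AC}^0$.

With bounded fan-in and polynomial $\lambda$, our circuits have depth $O(\log n)$, compared with $O(\log^2n)$ in [10]. The circuits in [10] are uniform, however, and ours are not claimed to be.

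In the model of [14], a diffusion language model with an $\mathsf{AC}^0$ predictor and polynomially many scratch tokens samples any PCFG to this accuracy in two steps. The first step fills the scratch tokens with fair bits, and the second evaluates $\mathcal N$.

The circuit statement does not extend to the next level of the Chomsky hierarchy. Lovett and Viola [29] proved that the output of a polynomial-size constant-depth circuit is at distance $1-o(1)$ from the uniform distribution on any asymptotically good code. Some such codes, including Justesen codes, are decidable in linear space and hence form context-sensitive languages.

## 8 Conclusion

Every fixed PCFG can be sampled with exponentially small relative error by a polynomial-size ReLU network whose depth is an absolute constant. The network obtains subtree sizes from count balances and replaces recursion by the parallel execution of short edit scripts. Unbounded nesting in a grammar therefore does not force a generator to be deep.

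This is an existence result. It says nothing about training, and we report no experiments. The networks are wide, and the degree of $p_G$ grows with the grammar. We do not know whether constant depth is possible with size polynomial in both $n$ and the size of the grammar.

## 9 Appendix

### Proofs and Examples

**Proof of Theorem 1.** Assume $h\ge1$ and set

$$g=4h^2,\qquad N=2h(h+1)g,\qquad J=4hN,\qquad \eta=\frac1{2h}.$$

*Step 1. Place sorted points for each letter.* To place $a\ge1$ points in an integer interval $[u,u+c]$, put $a'=\lfloor(a-1)/2\rfloor$ and $a''=a-1-a'$. Let $\xi$ have the beta density

$$f(z)=\frac{a!}{a'!\,a''!}\,z^{a'}(1-z)^{a''},\qquad 0\le z\le1.$$

Put $\beta=\lfloor J\xi\rfloor/J$ and $y=\lfloor c\beta\rfloor$. Place the point of rank $a'+1$ at $u+y$. Recursively place $a'$ points in $[u,u+y]$ and $a''$ points in $[u+y,u+c]$.

Run this independently for each letter $i$, starting with $a_i$ points in $[0,N]$. The recursion trees have fixed shapes and height $O(\log n)$. The variables $\beta$ are independent, have polynomial support, and do not depend on the interval lengths.

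*Step 2. Remove the rounding bias.* Suppose $g\le y\le c-g$. The event $\lfloor c\beta\rfloor=y$ contains the event $y/c+1/J\le\xi<(y+1)/c$. This interval has length at least $(1-N/J)/c$, and on it $f\ge(1-h/g)f(y/c)$. Therefore

$$\Pr[\lfloor c\beta\rfloor=y]\ge(1-\eta)\varphi,\qquad \varphi=\frac{f(y/c)}c=\frac{(y^{a'}/a'!)\,\big((c-y)^{a''}/a''!\big)}{c^a/a!}.$$

For each recursion node and each such pair $(c,y)$, prepare an independent coin with success probability $(1-\eta)\varphi/\Pr[\lfloor c\beta\rfloor=y]$. Accept if the $h$ points together with $0$ and $N$ are pairwise at distance at least $g$, and the coin for the actual pair $(c,y)$ succeeds at every node.

Over the recursion tree of letter $i$, the factors $\varphi$ telescope to $a_i!/N^{a_i}$. Every separated configuration with the given multiplicities is thus produced and accepted with the same probability, namely $(1-\eta)^hN^{-h}\prod_i a_i!$. Conditioned on acceptance, reading the letters from left to right gives an exactly uniform word.

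The number of separated point sets is

$$\binom{N-(h+1)g+h}{h}\ge\frac{(1-\eta)^hN^h}{h!},$$

and each has $h!/\prod_i a_i!$ letterings. The acceptance probability is at least $(1-\eta)^{2h}\ge1/4$.

*Step 3. Compute the points in constant depth.* Along a recursion path of length $L=O(\log n)$, the interval lengths satisfy $c_0=N$ and $|c_{i+1}-\theta_ic_i|\le1$. Here $\theta_i\in[0,1]$ is the node's $\beta$ or $1-\beta$. Hence

$$|c_i-N\theta_0\cdots\theta_{i-1}|\le i.$$

The product is zero if a factor is zero. Otherwise, look up each $\ln\theta_i$ to precision $1/(8NL)$, add by Lemma 1(3), and exponentiate by a table. This gives an integer within $1$ of $N\theta_0\cdots\theta_{i-1}$.

Each $c_i$ is now confined to a computed window of $2i+3$ integers. Tabulate the exact update from each window to the next, using a default value if the result falls outside. The true trajectory never uses the default, so Lemma 1(2) recovers all $c_i$. Each point is a sum of $O(\log n)$ interval lengths. Thus the points and the acceptance test are shallow.

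*Step 4. Read off the counts.* The points of each letter come with their ranks. For any point $p$, the number of points of letter $i$ that are at most $p$ is the last rank passing a comparison, or zero if none passes. These numbers are the prefix counts at $p$, and their sum is its position in the word. Lemma 2 completes the proof. ∎

**Example 2.** Suppose letter $a$ receives the points $10,40$ and letter $b$ receives $25,60,75$. The word is $ababb$. The point $40$ has rank $2$ in its own list and lies between ranks $1$ and $2$ of the other. Its prefix counts are $(2,1)$ and its position is $3$.

**Proof of Theorem 2.**

*Step 1. Encode the mark in the grammar.* Add a dotted copy of each nonterminal. For each rule $X\to YZ$, add $\dot X\to\dot YZ$ and $\dot X\to Y\dot Z$. For each rule $X\to a$, add $\dot X\to a$. Give the new rules the weights of the originals. Trees with root $\dot A$ are then exactly the trees with root $A$ and a marked leaf.

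The weight of a tree depends only on its vector of rule counts, and there are polynomially many such vectors. By Lemma 2, we may draw the vector from its correct law, run a sampler for every feasible vector in parallel, and select the corresponding output. It remains to sample the spine of a uniform tree with fixed rule counts.

*Step 2. Draw valid stacks.* Shuffle each stack, with prefix counts, by Theorem 1, and condition on validity. Lemma 3 shows that this event is shallow and has probability at least $(2m)^{-2k}$.

Use the following expansion order. First expand the dotted path. Then complete the subtrees hanging on the left, from top to bottom, and finally those hanging on the right, from top to bottom. By Lemma 3, the tree is uniform.

*Step 3. Identify the path.* Consider only the dotted stacks, with demand $\dot A$. Just before the $i$-th card of $\dot X$ is taken, the only pending dotted node is labeled $\dot X$. The usage at that moment has coordinate $i-1$ at $\dot X$ and is closed at every other dotted nonterminal.

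By Proposition 2, it is the least vector with these two properties. Indeed, up to that moment the run cannot exceed such a vector in any coordinate. We find the least one by testing all vectors, simultaneously for every card. The sum of its coordinates is the depth of the card on the path. The prefix counts at this vector give the number of subtrees with each root label hanging above the card on each side.

*Step 4. Identify the sizes.* Step 3 gives the demand formed by the roots of any initial segment of the hanging subtrees in expansion order. Completing those subtrees is a finished run on the undotted stacks. Its usage is the least closed vector for that demand, and the prefix counts of terminal rules give its total number of leaves.

We thus obtain all cumulative sizes on the left. Subtracting the total left size from the later sums gives all cumulative sizes on the right. These determine the required endpoints. Steps 3 and 4 are shallow, so Lemma 2 applies. ∎

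**Proof of Theorem 3.** We describe an exact recursive sampler and then evaluate it in constant depth. Bounded $n$ is covered by Lemma 2, so assume $n\ge m_0$. Put $\Lambda=\lfloor\log_2n\rfloor+1$ and $R=12\Lambda$.

*Step 1. Define tasks and addresses.* A *task* is a triple $(A,s,t)$ with $0\le s<t\le n$ and $Z_A(m)>0$, where $m=t-s$. It must fill the positions $(s,t]$ from $D_{A,m}$.

A task with $m<m_0$ is *small* and uses its own independent sample from $D_{A,m}$, which has bounded support. Every other task is *large*. A large task draws a spine from $P_{A,m}$, writes the terminal at the marked leaf, and creates a child task for each hanging subtree. A task is *visited* if it arises from the root task $(S,0,n)$. By Lemma 4, the resulting word has law $D_{S,n}$.

The *level* of a task is $\ell=\lfloor\log_2m\rfloor$, and its *address* is $(\ell,\lfloor s/2^\ell\rfloor)$. Children have smaller levels than their parents. Two visited tasks of level $\ell$ are therefore disjoint, and their left endpoints differ by at least $2^\ell$. Hence visited tasks have distinct addresses.

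*Step 2. Draw spines from shared templates.* A large task works in rounds. A round consists of $T_j$ trials of each class $j$, in a fixed order. Let $j(i)$ be the class of trial $i$, let $p_j$ be the probability of class $j$ under $P_{A,m}$, and put

$$\pi_i=1-\sum_{i'<i}\frac{p_{j(i')}}{2T_{j(i')}}\ge\frac12.$$

If trial $i$ returns $\sigma$, accept it and stop with probability

$$\frac{P_{A,m}(\sigma)}{2T_{j(i)}\,\pi_i\,q(\sigma)}. \tag{4}$$

By Lemma 5, this is at most $1$. By induction, trial $i$ is reached with probability $\pi_i$, and each $\sigma$ of its class is accepted there with overall probability $P_{A,m}(\sigma)/(2T_{j(i)})$. A round thus accepts each $\sigma$ with probability exactly $P_{A,m}(\sigma)/2$.

Repeat rounds until a spine is accepted. The spine has law $P_{A,m}$. The *round number* equals $r$ with probability $2^{-r}$, independently of the spine.

Prepare one independent template for each tuple

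$$(\text{address},\ \text{round},\ A,\ j,\ M,\ \text{trial number within the class}).$$

All tasks that require the same tuple use the same template. To realize (4), prepare an independent coin for each task, round, trial, value of $c(\sigma)$, and pivot label and size. Since visited tasks have distinct addresses, they never share randomness, and the recursion is still exact.

*Step 3. Bound the rounds without biasing the word.* For each address $(\ell,i)$ with $0\le\ell<\Lambda$ and $-2\le i\le n$, let $r(\ell,i)$ be the round number of the visited large task at that address. If there is none, use an independent dummy variable with the same geometric law.

Reveal the randomness in decreasing order of level. Which task occupies an address depends only on spines at higher levels. By Step 2, the variables $r(\ell,i)$ are independent and geometric, and they are jointly independent of the generated word. Let $E$ be the event that

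$$\sum_{\ell=0}^{\Lambda-1}\sum_{i=0}^{2}r\big(\ell,\lfloor p/2^\ell\rfloor-i\big)\le R\qquad\text{for all }p\in\{1,\dots,n\}. \tag{5}$$

Conditioned on $E$, the word still has law exactly $D_{S,n}$. Since $\mathbb E(3/2)^r=3$, Markov's inequality gives

$$\Pr[E^c]\le n\,27^\Lambda(2/3)^R\le\big(54\,(2/3)^{12}\big)^\Lambda<\tfrac12.$$

The address of any task containing position $p$ occurs in the sum for $p$. Thus, on $E$, the round numbers along every branch of the recursion sum to at most $R$.

*Step 4. Describe branches by short edit scripts.* Consider a parent $(A,s,t)$ of level $\ell$ and a principal child of level $\ell'$. The accepted trial has a class $j$ with $\ell'\le j<\ell$. Under the substitution, an endpoint $y$ of a hanging interval in the template moves to

$$s+y\qquad\text{or}\qquad t-(M-y). \tag{6}$$

The first case applies at or before the left end of the pivot, and the second at or after its right end. The child's interval in the template has length at least $2^{\ell'}$, so it contains a multiple of $2^{\ell'}$.

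Describe this step by the parent's round number, the level $\ell'$, and the following data:

- $A$, $j$, $M$ and the trial number, which identify the template;
- a multiple of $2^{\ell'}$ in the child's template interval;
- the case of (6) that applies to each of its two endpoints;
- the child's nonterminal and address.

Given the parent's address and $\ell'$, each item has $O(2^{\ell-\ell'})$ possible values. For $M$, this holds because it is determined by $j$, $\lfloor m/2^j\rfloor$ and $m\bmod d$. Since $\ell-\ell'\ge1$, the listed data have at most $C_1^{\ell-\ell'}$ values for a constant $C_1$ depending on $G$.

Describe a step to a nonprincipal child by the parent's round number and the child task written in full. By Lemma 4, growth rates never increase along a branch. A nonprincipal step either lowers the growth rate or reaches a small task, so a branch has at most $kd$ such steps.

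An *edit script* is a sequence of these descriptions that starts at the root and has decreasing levels, at most $kd$ nonprincipal steps, and round numbers summing to at most $R$. There are at most $4^\Lambda$ choices of levels and step types, and at most $2^R$ sequences of round numbers. The level drops sum to less than $\Lambda$. The number of scripts is therefore at most

$$4^\Lambda\cdot2^R\cdot C_1^\Lambda\cdot(kn^2)^{kd}=\mathrm{poly}(n).$$

*Step 5. Execute all scripts.* Generate the templates and coins for the first $R$ rounds, the samples for small tasks, and the dummy variables capped at $R+1$. Their joint law is generable by Theorem 2 and Lemma 2.

For every possible large task, visited or not, evaluate all its trials in parallel. The substitution, the balance test, the pivot and $c(\sigma)$ require only operations on short integers and comparisons across the spine. Select the first accepted trial. This gives the task's round number, capped at $R+1$, and its children whenever that number is at most $R$.

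Next, give each script its own subnetwork. The script fixes all addresses on its branch, so it fixes which templates to read and which position to look up in each. All offsets in (6) can therefore be read simultaneously, without knowing the exact tasks. Unrolling (6) expresses each endpoint as a sum of at most $\Lambda$ short integers. The sum starts from the root or from the last task written in full, and Lemma 1(3) computes it.

Accept the script if every decoded task is a child of the preceding one and all stated round numbers are correct. These checks are lookups in the table of tasks. Reject if any lookup or decoded task is undefined. Let $\mathcal V$ be the set of final tasks of accepted scripts, including the root for the empty script. By Step 4, $\mathcal V$ consists exactly of the visited tasks whose proper ancestors have round numbers summing to at most $R$.

*Step 6. Test $E$ and write the output.* Evaluate (5) using the capped round numbers of the large tasks in $\mathcal V$, and the capped dummy variables at all other addresses. This test is shallow by Lemma 1(3).

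If $\mathcal V$ contains every visited task, the test agrees with $E$. Otherwise, some visited task lies outside $\mathcal V$ while its parent lies inside. The branch ending at that parent lies in $\mathcal V$, and its round numbers sum to more than $R$, even after capping. Then both the test and $E$ fail. Thus the test decides $E$ in all cases.

On $E$, each output position is written by exactly one task in $\mathcal V$, so the word is a shallow function of the generated variables. By Step 3 and Lemma 2, $D_{S,n}$ is generable. The number of successive constructions does not depend on $G$, which gives the absolute depth bound.

Finally, a tree of size $n$ uses $2n-1$ rules and is determined by their depth-first order. Every sentence therefore has probability at least $2^{-C_2n}$ for an integer $C_2$ depending on $G$. Generate $D_{S,n}$ with total variation error $2^{-\lambda-C_2n}$. This gives the stated relative error on the support, and no word outside the support is ever produced. ∎

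**Example 3.** For $S\to SS\mid a$, we may take $d=1$ and $m_0=2$. In class $j=4$, tasks of sizes $53$ and $55$ both use $M=64$. Suppose their shared template has, from left to right, subtrees of sizes $12$ and $32$, the marked leaf, and a subtree of size $19$. Suppose also that its random position lies in the subtree of size $32$.

The first task substitutes $21$ for $32$, and the second substitutes $23$. For either task $(S,s,t)$, the children occupy

$$(s,\ s+12],\qquad(s+12,\ t-20],\qquad(t-19,\ t].$$

The offsets $12$, $20$ and $19$ are available before $s$ and $t$ are known.
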